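# Recovery by Weighted ℓ_p-Minimization from Lower Isometry Bounds of All Orders: A Criterion Exact up to One Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a real sensing matrix satisfies an upper restricted isometry bound of order $S+1$ and arbitrary lower bounds of orders $1,\dots,S$. For $k\le S$ and $0<p\le1$, we determine when these bounds together guarantee recovery of $k$-sparse signals with partial support information by weighted $\ell_p$-minimization. The answer is the sign of a dimension-free functional of the bounds. If the functional is negative, recovery is exact and stable. Otherwise, some matrix satisfying the bounds fails once one index is added to the support. The functional has a closed form for convex bounds that decrease from one to zero. The main step shows that a single projection of corank one is extremal at all orders simultaneously. For the usual symmetric isometry constants, we obtain a sufficient condition that sums over the orders and has the best possible constant.

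**AMS subject classifications:** 94A12, 90C26, 15A42

**Key words:** Compressed sensing, weighted $\ell_p$-minimization, restricted isometry property, multi-order conditions, extremal matrices.

## 1 Introduction

Compressed sensing seeks to compute a sparse vector $x\in\mathbb R^n$ from data
$$y=Ax+e,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $\|e\|_2\le\varepsilon$. When an estimate $\tilde T\subseteq[n]$ of the support is available, a standard decoder is the weighted $\ell_p$-minimization
$$\min_{z\in\mathbb R^n}\ \sum_{i=1}^n w_i|z_i|^p\quad\text{s.t.}\quad\|Az-y\|_2\le\varepsilon,\tag{1.2}$$
where $0<p\le1$, $\omega\in[0,1]$ and
$$w_i=\omega\quad(i\in\tilde T),\qquad w_i=1\quad(i\notin\tilde T).\tag{1.3}$$
See [11–13]. We say that $A$ *recovers* a set $T$ if, for $\varepsilon=0$, every $x$ supported in $T$ is the unique global minimizer for the data $y=Ax$. Guarantees are usually stated through the following constants [1, 4, 10].

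**Definition 1.1.** Let $L_s=L_s(A)$ and $U_s=U_s(A)$ be the minimum and the maximum of $\|Az\|_2^2$ over all $s$-sparse unit vectors $z$. The restricted isometry constant of order $s$ is $\delta_s=\max\{1-L_s,\,U_s-1\}$.

Much is known about conditions of a single order. For $p=\omega=1$, the sharp bound on $\delta_{tk}$ is $\sqrt{(t-1)/t}$ when $t\ge4/3$ [2] and $t/(4-t)$ when $t<4/3$ [20]. The same threshold governs the LASSO [22]. For $p<1$ and $\omega=1$, sharp bounds were found for $t=2$ [8, 21] and for a range of $t<2$ [6]. Weighted versions appear in [7, 12].

A matrix has constants of every order, however, and conditions that combine several orders are as old as the subject [3–5]. Ge, Chen and Ng [13], extending Wan [17], proved a sufficient condition for (1.2) that couples $\delta_{tk}$ with $\delta_{2(t-d)k}$, where $d\ge1$ depends on the support estimate. This raises the question of what a whole list of isometry bounds implies.

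We answer the question for lists consisting of arbitrary lower bounds of orders at most $S$ and one upper bound of order $S+1$.

* If a matrix with such bounds fails to recover $T$, then a multiple of a corank-one projection satisfies all the same bounds and fails on $T$ with at most one index added. This holds for arbitrary weights and concave penalties (Theorem 3.1).
* For (1.2) with $|T|\le S$, a single inequality $\Gamma<0$ is sufficient for exact and stable recovery, and it is necessary up to that one index (Theorems 3.2 and 3.5). We reduce $\Gamma$ to $2r+2$ variables for $r$ orders between $|T|$ and $S$, and evaluate it for convex bounds decreasing from one to zero (Theorem 3.3).
* For the symmetric constants we obtain a sufficient series condition (Theorem 3.4). When $p=\omega=1$ it reads
$$\sum_{s=k+1}^{S}\sqrt{\frac{(1-\delta_s)_+}{s-k}}>\frac\pi2\sqrt{k(\delta_k+\delta_{S+1})},$$
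and $\pi/2$ cannot be lowered for any $k$.

The closest earlier result is due to Davies and Gribonval [8]. They showed that corank-one projections are extremal among matrices of *unit spectral norm*. Such projections also supply the necessary conditions in [2, 7, 16]. A bound on the spectral norm is much stronger than a bound on $U_{S+1}$ when $m\ll n$, because $\|A\|_2^2\ge nL_1/m$. Our main task is to do without it.

The proof starts from the role of the second order in [13]. There, $\delta_{2(t-d)k}$ serves only to bound the variance of a sparse decomposition of the tail of the error. We cut the tail at a critical level that depends on the matrix. At this level the upper isometry bound forces a variance estimate that is strong enough for all lower orders at once.

Section 2 collects the lemmas we need. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

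A *penalty* is a concave nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Recovery with the objective $\sum_iw_i\varphi(|z_i|)$, for any weights $w_i\ge0$, is defined as in Section 1. Put
$$\beta=1-\frac p2,\qquad C_p=\int_0^1\Big(\frac{1-u}{u}\Big)^{p/2}du=\frac{\pi p/2}{\sin(\pi p/2)}.$$
For $g\in L^2(0,\infty)$, write $R_g(\tau)=\int_\tau^\infty g^2$. For a vector $h$, let $h^*$ be the step function that equals the $i$-th largest of the numbers $|h_1|,\dots,|h_n|$ on $(i-1,i]$ and vanishes beyond $n$.

The first lemma is a form of the sparse decomposition of [2, 18].

**Lemma 2.1.** *Let $v\in[0,a]^n$ and $\|v\|_1=ra$, where $a>0$ and $r$ is a positive integer. There is a random vector $u$, supported in $\operatorname{supp}v$, with $\mathbb Eu=v$ and with exactly $r$ nonzero entries, all equal to $a$.*

*Proof.* An extreme point of $\{u\in[0,a]^{\operatorname{supp}v}:\sum_i u_i=ra\}$ has at most one entry in $(0,a)$. Since $r$ is an integer, it has none. ∎

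The next lemma contains the usual cone constraint and null space property. Set
$$F_T(h)=\sum_{i\in T}w_i\varphi(|h_i|)-\sum_{i\notin T}w_i\varphi(|h_i|).$$

**Lemma 2.2.**

(I) *If $\sum_i w_i\varphi(|x_i+h_i|)\le\sum_i w_i\varphi(|x_i|)$, then $F_T(h)\ge-2\sum_{i\notin T}w_i\varphi(|x_i|)$.*

(II) *$A$ recovers $T$ if and only if $F_T(h)<0$ for every nonzero $h\in\ker A$.*

*Proof.* A penalty is subadditive, so $\varphi(|x_i+h_i|)\ge|\varphi(|x_i|)-\varphi(|h_i|)|$. This gives (I) and the sufficiency in (II). For necessity, compare $h_T$ and $-h_{T^c}$, which have the same measurements. ∎

For $z\ne0$, let $P_z=I-zz^\top/\|z\|_2^2$. The Cauchy–Schwarz inequality gives its isometry constants.

**Lemma 2.3.** *For every $s$, we have $U_s(P_z)\le1$ and $L_s(P_z)=R_{z^*}(s)/\|z\|_2^2$.*

We also need two classical inequalities, one of majorization type and one of Stechkin type; see [14, 15].

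**Lemma 2.4.** *Let $f,g\in L^2(0,\infty)$ be nonnegative and nonincreasing, and let $a\ge0$.*

(I) *If $R_f\le R_g$ on $[a,\infty)$, then $\int_a^\infty f^p\le\int_a^\infty g^p$.*

(II) $\sum_{j\ge1}\big(R_g(a+j)/j\big)^{p/2}\le C_p\int_a^\infty g^p$.

*Proof.* (I) For $\xi>0$,
$$\int_a^\infty\min\{g^2,\xi\}=\min_{\tau\ge a}\{\xi(\tau-a)+R_g(\tau)\},$$
and likewise for $f$. Now use the fact that $\int_0^\infty\min\{u,\xi\}\,\xi^{p/2-2}d\xi$ is a positive constant times $u^{p/2}$.

(II) Let $M(\xi)$ be the length of $\{\tau>a:g(\tau)^p>\xi\}$. Then $g^p=\int_0^\infty\mathbf 1_{(a,a+M(\xi))}\,d\xi$ almost everywhere on $(a,\infty)$. Minkowski's inequality in $L^{2/p}$ yields
$$R_g(a+u)^{p/2}\le\int_0^\infty(M(\xi)-u)_+^{p/2}\,d\xi .$$
Divide by $u^{p/2}$ and integrate over $u>0$. The right side becomes $C_p\int_0^\infty M=C_p\int_a^\infty g^p$. The left side dominates the sum, because its integrand is nonincreasing. ∎

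## 3 Main results

### 3.1 Noiseless case

Exact recovery is unaffected by scaling $A$, so we normalize the upper bound to one.

**Theorem 3.1.** *Let $S\ge1$ and let $A\in\mathbb R^{m\times n}$ satisfy $U_{S+1}(A)\le1$. Fix any weights $w\in[0,\infty)^n$ and any penalty $\varphi$. If $A$ does not recover $T$, then there are a nonzero $z\in\mathbb R^n$ and an index $i$ such that*
$$L_s(P_z)\ge L_s(A)\qquad\text{for all }1\le s\le S,$$
*and $P_z$ does not recover $T\cup\{i\}$.*

The proof is in Section 4.2.

**Remark 3.1.** The unweighted theorem also holds for a linear map $\mathcal M$ on $\mathbb R^{n\times n}$, with rank in place of sparsity and objective $\sum_i\varphi(\sigma_i(X))$. The concave Mirsky inequality [9, 19] states that
$$\sum_i|\varphi(\sigma_i(X))-\varphi(\sigma_i(Y))|\le\sum_i\varphi(\sigma_i(X-Y)).$$
Hence failure at rank $k$ gives a nonzero $H=\sum_i\sigma_iu_iv_i^\top\in\ker\mathcal M$ with $F_{[k]}(\sigma)\ge0$. Apply Theorem 3.1 to the matrix with columns $\mathcal M(u_iv_i^\top)$. By the Eckart–Young theorem, the projection onto $\operatorname{diag}(z)^\perp$ has the same lower constants as $P_z$. It fails for a matrix of rank at most $k+1$.

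From now on we consider (1.2) with the weights (1.3). Let $|T|=k$ with $1\le k\le S$, and put
$$k_1=|T\setminus\tilde T|,\qquad k_2=|T\cap\tilde T|,\qquad k_3=|T\cup\tilde T|,\qquad W=k_1+\omega^{1/\beta}k_2 .$$
Extend $L_s$ to real orders $\tau\in[0,S]$ by linear interpolation, with $L_0=1$. A *profile* is any function $\lambda:[0,S]\to[0,1]$. It is set to zero at orders about which nothing is assumed. Let $\mathcal A(\lambda)$ be the class of real matrices, of any size, such that
$$U_{S+1}(A)\le1,\qquad L_\tau(A)\ge\lambda(\tau)\quad(0\le\tau\le S).$$

Let $\mathcal G(\lambda)$ be the set of nonnegative nonincreasing functions $g$ on $(0,\infty)$ with $\|g\|_2=1$ and $R_g\ge\lambda$ on $[0,S]$. Define
$$\Phi(g)=\int_0^{k_1}g^p+\omega\int_{k_1}^{k}g^p-\omega\int_k^{k_3}g^p-\int_{k_3}^\infty g^p,\qquad \Gamma(\lambda)=\sup_{g\in\mathcal G(\lambda)}\Phi(g),\tag{3.1}$$
with $\sup\emptyset=-\infty$. The substitution $g(\tau)=k^{-1/2}G(\tau/k)$ shows that $k^{-\beta}\Gamma(\lambda)$ depends only on
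$$p,\quad\omega,\quad k_1/k,\quad k_3/k,\quad\text{and the function } t\mapsto\lambda(tk).\tag{3.2}$$

**Theorem 3.2.** *Let $\lambda$ be any profile.*

(I) *If $\Gamma(\lambda)<0$, then every $A\in\mathcal A(\lambda)$ recovers $T$.*

(II) *If $\Gamma(\lambda)\ge0$, then for some $n$ there are sets $T,\tilde T\subseteq[n]$ with the given $k_1,k_2,k_3$, an index $i\notin T\cup\tilde T$, and a projection $P_z\in\mathcal A(\lambda)$ that does not recover $T\cup\{i\}$.*

The proof is in Section 4.3. The next theorem makes the criterion explicit in two cases.

**Theorem 3.3.**

(I) *Suppose that $\lambda$ vanishes except at $r$ points of $[k,S]$, and that $\mathcal G(\lambda)\neq\emptyset$. Then $\Gamma(\lambda)$ is attained by a function that is constant on $(0,k_1]$ and on $(k_1,k]$, and has at most $r$ nonzero values on $(k,\infty)$. It is therefore a maximum over at most $2r+2$ real variables.*

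(II) *Suppose that $\lambda$ is continuous and convex, with $\lambda(0)=1$ and $\lambda(S)=0$. Extend it by zero beyond $S$. Then*
$$\Gamma(\lambda)=k_1^\beta\eta^{p/2}+\omega k_2^\beta\big(1-\lambda(k)-\eta\big)^{p/2}-\omega\int_k^{k_3}|\lambda'|^{p/2}-\int_{k_3}^\infty|\lambda'|^{p/2},\tag{3.3}$$
*where $\eta=\min\{1-\lambda(k_1),\ k_1(1-\lambda(k))/W\}$ if $k_1>0$, and $\eta=0$ if $k_1=0$.*

The proof is in Section 4.4. Without prior information ($\tilde T=\emptyset$), the criterion in case (II) becomes
$$\int_k^S|\lambda'(\tau)|^{p/2}\,d\tau>k^{1-p/2}\big(1-\lambda(k)\big)^{p/2}.\tag{3.4}$$

**Remark 3.2.** Let $\tilde T=\emptyset$, and suppose that only one order $tk\ge k$ is constrained. By (I), it suffices to consider functions proportional to $\mathbf 1_{(0,k]}+a\mathbf 1_{(k,k+Mk]}$ with $0<a\le1$. For these, $\Phi\ge0$ means $M\le a^{-p}$, and the normalized tail energy at $tk$ is nondecreasing in $M$. Hence $\Gamma<0$ exactly when
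$$\lambda(tk)>\max_{0<a\le1}\frac{a^{2-p}-(t-1)a^2}{1+a^{2-p}}.\tag{3.5}$$
Write $\lambda(tk)=(1-\delta)/(1+\delta)$. Then (3.5) gives the threshold values of [2, 20] for $p=1$, $t\ge1$, and those of [8, 21] for $t=2$.

**Remark 3.3.** The orders together can succeed where each one alone fails. Take $p=1$, $\tilde T=\emptyset$, $S=10k$ and $0<\lambda_0\le1/2$. Let $\lambda$ decrease linearly from $1$ to $\lambda_0$ on $[0,k]$, and put
$$\lambda(tk)=\lambda_0\Big(\frac{10-t}{9}\Big)^2,\qquad1\le t\le10 .$$
By (3.3), $\Gamma=\sqrt k\,(\sqrt{1-\lambda_0}-\sqrt{8\lambda_0})$. The threshold is thus $\lambda_0=1/9$, and $\lambda_0=1/8$ guarantees recovery.

For $\lambda_0=1/8$, no single order meets the criterion. If $t\ge1$, the choice $a=1/(2t-1)$ shows that the right side of (3.5) is at least $1/(4t-2)$, whereas $(4t-2)\lambda(tk)\le22\lambda_0/3<1$. If $t<1$, the normalized indicator of $(0,2k]$ satisfies the constraint and has $\Phi=0$.

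We turn to the symmetric constants. Applying Theorem 3.2 after scaling gives the following.

**Corollary 3.1.** *Let $\emptyset\ne J\subseteq[S]$, and let the numbers $\Delta_s\in[0,1)$, $s\in J$, have minimum $\Delta_-$ and maximum $\Delta_+$. Put $\lambda^\pm(s)=(1-\Delta_s)/(1+\Delta_\pm)$ on $J$, and $\lambda^\pm=0$ elsewhere.*

(I) *If $\Gamma(\lambda^+)<0$, then every matrix with $\delta_s\le\Delta_s$ for $s\in J$ and $\delta_{S+1}\le\Delta_+$ recovers $T$.*

(II) *If $\Gamma(\lambda^-)\ge0$, then some matrix with $\delta_s\le\Delta_s$ for $s\in J$ fails as in Theorem 3.2(II).*

The two profiles coincide for a single order. In general their ratio on $J$ is $(1+\Delta_-)/(1+\Delta_+)$, which tends to one as $\Delta_-\to1$.

The next condition requires no optimization.

**Theorem 3.4.** *Put $\Sigma(b)=\sum_{s=b+1}^S\big((1-\delta_s)_+/(s-b)\big)^{p/2}$. If*
$$\omega\,\Sigma(k)+(1-\omega)\,\Sigma(k_3)>C_p\,W^\beta(\delta_k+\delta_{S+1})^{p/2},\tag{3.6}$$
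*then $A$ recovers $T$. For every fixed $p,\omega,k_1,k_2,k_3$ with $W>0$, no constant smaller than $C_p$ makes this true for all $A$ and $S$.*

The proof is in Section 4.5.

### 3.2 Noisy or non-sparse signal case

Recovery is stable throughout the region $\Gamma<0$. For $\kappa\ge0$, put $\lambda_\kappa=(\sqrt\lambda-\kappa)_+^2$.

**Theorem 3.5.** *Suppose that $\Gamma(\lambda)<0$. Then there are $\kappa,\gamma>0$, depending only on the data (3.2), such that $\Gamma(\lambda_\kappa)\le-\gamma k^\beta$.*

*Fix such a pair. Let $A\in\mathcal A(\lambda)$, let $x\in\mathbb R^n$ be arbitrary, and let $y$ be given by (1.1). If $\hat x$ is feasible for (1.2) and its objective value does not exceed that of $x$, then*
$$\|\hat x-x\|_2\le\max\Big\{\frac{2\varepsilon}{\kappa},\ \Big(\frac{2D}{\gamma}\Big)^{1/p}k^{\frac12-\frac1p}\Big\},\tag{3.7}$$
*where $D=\omega\|x_{T^c}\|_p^p+(1-\omega)\|x_{\tilde T^c\cap T^c}\|_p^p$.*

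In particular, (3.7) holds for every global minimizer. The proof is in Section 4.3.

## 4 Proofs of main results

### 4.1 Comparison estimates

Let the nonzero entries of $h\neq0$ have magnitudes $h_1\ge\dots\ge h_N>0$. Put $h_0=\infty$ and $B_j=\sum_{i>j}h_i$. A *cut* is a pair $(j,\sigma)$, where $0\le j\le N-1$ and $\sigma$ is a real number with $h_{j+1}\le\sigma\le h_j$. The *consolidation* of $h$ at this cut is
$$g=\begin{cases}h^*&\text{on }(0,j],\\ \sigma&\text{on }(j,\nu],\\ 0&\text{on }(\nu,\infty),\end{cases}\qquad \nu=j+\frac{B_j}{\sigma}.$$
Thus the tail is packed at height $\sigma$ with its $\ell_1$ mass unchanged. The length $\nu$ need not be an integer. We have $\nu\le N$ and $\|g\|_2\ge\|h\|_2$, and the cut $(N-1,h_N)$ gives $g=h^*$.

The following lemma is the core of the paper. Its point is that $g$ does not depend on $s$.

**Lemma 4.1.** *Let $U_{S+1}(A)\le1$ and $h\ne0$. Then $h$ has a consolidation $g$, constant on $(s-1,s]$ for each $s\in[S]$, such that*
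$$\sqrt{L_s(A)}\,\|g\|_2\le\sqrt{R_g(s)}+\|Ah\|_2\qquad\text{for all }s\in[S].\tag{4.1}$$

*Proof.* After permuting the columns and changing their signs, we may assume that $h=(h_1,\dots,h_N,0,\dots,0)$. Let $b_j=h-h_{[j]}$. Suppose first that $N>S+1$.

**Step 1: the critical cut.** For a cut $(j,\sigma)$, define a space and a quadratic form on it by
$$V_j=\{\xi+\mu b_j:\ \operatorname{supp}\xi\subseteq[j],\ \mu\in\mathbb R\},\qquad Q_{j,\sigma}(\xi+\mu b_j)=\|\xi\|_2^2+\mu^2\sigma B_j .$$
Call the cut *good* if $\|Av\|_2^2\le Q_{j,\sigma}(v)$ for all $v\in V_j$.

Order the cuts by increasing $j$, and then by decreasing $\sigma$. The cuts $(j,h_{j+1})$ and $(j+1,h_{j+1})$ have the same $\nu$. Hence $\nu$ is nondecreasing in this order and takes every value in $(0,N]$.

A cut with $\nu=S+1$ is good. Indeed, Lemma 2.1 gives $b_j=\mathbb Eu$, where $u$ has $S+1-j$ nonzero entries, all equal to $\sigma$. By Jensen's inequality,
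$$\|A(\xi+\mu b_j)\|_2^2\le\mathbb E\|A(\xi+\mu u)\|_2^2\le\|\xi\|_2^2+\mu^2(S+1-j)\sigma^2=Q_{j,\sigma}(\xi+\mu b_j).$$

Choose the largest $j$ that occurs in a good cut, and then the smallest $\sigma$ for which $(j,\sigma)$ is good. This minimum exists because goodness is a closed condition on $\sigma$. Let $g$ be the corresponding consolidation. Then $\nu\ge S+1$, so $g$ is constant on the required intervals. Write $Q=Q_{j,\sigma}$ and $E=Q(h)=\|g\|_2^2$.

Fix $s\in[S]$ and put $X=\int_0^sg^2$. We shall construct a random $s$-sparse vector $v$, with mean $\bar v\in V_j$, such that
$$\|v\|_2^2=Q(\bar v,h)=X\ge Q(\bar v),\qquad \mathbb E\|Av\|_2^2\le\|A\bar v\|_2^2+X-Q(\bar v).\tag{4.2}$$
Here $Q(\cdot,\cdot)$ is the bilinear form of $Q$. If $s\le j$, the deterministic vector $v=h_{[s]}$ satisfies (4.2). In Steps 2 and 3 we assume that $j<s$.

**Step 2: a variance bound.** Put $i=j$ if $\sigma>h_{j+1}$, and $i=j+1$ if $\sigma=h_{j+1}$. By the choice of $(j,\sigma)$, there are cuts $(i,\sigma')$ that are not good, with $\sigma'$ arbitrarily close to $\sigma$ in the first case and $\sigma'=\sigma$ in the second. In both cases $i\le S$, the entries of $b_i$ are at most $\sigma$, and $B_i=(\nu-i)\sigma$. Set
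$$r=S+1-i\ge s-j,\qquad a=B_i/r\ge\sigma .$$
By Lemma 2.1, $b_i=\mathbb Eu$, where $u$ has $r$ nonzero entries, all equal to $a$. The law of $u$ does not depend on $\sigma'$.

A vector $\xi+\mu b_i$ that violates goodness at $(i,\sigma')$ has $\mu\ne0$, because $\|A\xi\|_2\le\|\xi\|_2$. Scale it so that $\mu=1$. Since $\xi+u$ is $(S+1)$-sparse,
$$\mathbb E\|A(u-b_i)\|_2^2=\mathbb E\|A(\xi+u)\|_2^2-\|A(\xi+b_i)\|_2^2<\big(\|\xi\|_2^2+ra^2\big)-\big(\|\xi\|_2^2+\sigma'B_i\big).$$
Letting $\sigma'\to\sigma$ gives
$$\mathbb E\|A(u-b_i)\|_2^2\le ra^2-\sigma B_i .\tag{4.3}$$

**Step 3: a second decomposition.** Let
$$\theta=\frac{s-j}{\nu-j}\in(0,1),\qquad \tilde u=u+b_j-b_i .$$
The vector $\tilde u$ has $r$ entries equal to $a$ and $i-j$ further entries equal to $\sigma$. Its support has size $S+1-j$. Moreover,
$$\|\theta\tilde u\|_1=\theta B_j=(s-j)\sigma,\qquad \theta a=\sigma\cdot\frac{s-j}{r}\cdot\frac{\nu-i}{\nu-j}\le\sigma .$$
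Apply Lemma 2.1 conditionally on $u$. We obtain a random vector $\zeta$, supported in $\operatorname{supp}\tilde u$, with $s-j$ nonzero entries equal to $\sigma$ and with $\mathbb E[\zeta\mid u]=\theta\tilde u$. Since $\zeta-\theta\tilde u$ is $(S+1)$-sparse,
$$\mathbb E\|A(\zeta-\theta\tilde u)\|_2^2\le\mathbb E\|\zeta-\theta\tilde u\|_2^2=(s-j)\sigma^2-\theta^2\big(ra^2+(i-j)\sigma^2\big).\tag{4.4}$$

Take $v=h_{[j]}+\zeta$. It is $s$-sparse, its mean is $\bar v=h_{[j]}+\theta b_j$, and
$$\|v\|_2^2=Q(\bar v,h)=\|h_{[j]}\|_2^2+(s-j)\sigma^2=X,\qquad X-Q(\bar v)=\theta(1-\theta)\sigma B_j\ge0 .$$
In the decomposition $v=\bar v+\theta(u-b_i)+(\zeta-\theta\tilde u)$, the second term has mean zero and the third has conditional mean zero given $u$. The cross terms in $\mathbb E\|Av\|_2^2$ therefore vanish. By (4.3), (4.4) and $B_j=B_i+(i-j)\sigma$,
$$\mathbb E\|Av\|_2^2\le\|A\bar v\|_2^2+(s-j)\sigma^2-\theta^2\sigma B_j=\|A\bar v\|_2^2+X-Q(\bar v).$$
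This proves (4.2).

**Step 4: conclusion.** Let $\mu=X/E$. Since the cut is good,
$$\|A(\bar v-\mu h)\|_2^2\le Q(\bar v-\mu h)=Q(\bar v)-X^2/E.$$
By (4.2) and the triangle inequality in $\mathbb R^m\times\mathbb R$,
$$\sqrt{L_sX}\le\big(\|A\bar v\|_2^2+X-Q(\bar v)\big)^{1/2}\le\big(X-X^2/E\big)^{1/2}+\frac XE\|Ah\|_2 .$$
Multiply by $\sqrt{E/X}$, and use $X\le E$ and $E-X=R_g(s)$. This gives (4.1).

Finally, suppose that $N\le S+1$. Take $g=h^*$, and let $Q$ be the squared Euclidean norm on the vectors supported in $[N]$. Then $Q$ dominates $\|A\cdot\|_2^2$ on that space, and $v=h_{[s]}$ satisfies (4.2). Step 4 applies unchanged. ∎

Consolidation also preserves the cone constraint.

**Lemma 4.2.** *Let $c$ be a bounded nonincreasing function on $(0,\infty)$, let $\varphi$ be a penalty, and let $g$ be a consolidation of $h$. Then*
$$\int c\,\varphi(g)\ge\min\Big\{0,\int c\,\varphi(h^*)\Big\}.$$

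*Proof.* If $c(\nu)\ge0$, the left side is nonnegative. Suppose that $c(\nu)<0$. The function $d=\varphi(g)-\varphi(h^*)$ is nonnegative on $(0,\nu]$ and nonpositive afterwards, so $(c-c(\nu))d\ge0$. Concavity gives $\varphi(h_i)\ge h_i\varphi(\sigma)/\sigma$ for $i>j$, and hence $\int d\le0$. Therefore $\int cd\ge c(\nu)\int d\ge0$. ∎

The last lemma provides compactness.

**Lemma 4.3.** *If $\mathcal G(\lambda)\ne\emptyset$, then $\Gamma(\lambda)$ is attained by a function of bounded support. If $\Gamma(\lambda)<0$, then $\Gamma(\lambda_\kappa)<0$ for some $\kappa>0$.*

*Proof.* We use two modifications of an admissible function $g$. First, replace $g$ on $(0,1]$ by its quadratic mean, so that $g\le1$. Second, replace $g$ on $(S,\infty)$ by $\sigma\mathbf 1_{(S,\nu]}$, where $\sigma=g(S)$ and $\sigma^2(\nu-S)=R_g(S)$. If $\sigma=0$, take $\nu=S$. Both modifications preserve the constraints. Neither decreases $\Phi$, by Jensen's inequality and Lemma 2.4(I), respectively. In particular, $\Gamma(\lambda)$ is finite when $\mathcal G(\lambda)\ne\emptyset$.

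Let $\kappa_l\to0$ with $\kappa_l\ge0$, and let $g_l\in\mathcal G(\lambda_{\kappa_l})$ be modified functions with $\Phi(g_l)\to\phi\in\mathbb R$. By Helly's theorem, we may assume that $g_l$ converges pointwise on $(0,S]$ and that $\nu_l\to\nu\in[S,\infty]$.

If $\nu<\infty$, dominated convergence applies. If $\nu=\infty$, then $\sigma_l^p\nu_l$ is bounded because $\Phi(g_l)$ is. Hence $\sigma_l\to0$ and $\sigma_l^2\nu_l\to0$. In both cases $g_l$ converges in $L^2$ to some $g\in\mathcal G(\lambda)$ of bounded support, and $\Phi(g)\ge\phi$.

Taking $\kappa_l=0$ proves the first assertion. If the second were false, we could take $\kappa_l=1/l$ and $\phi\ge0$, contradicting $\Gamma(\lambda)<0$. ∎

### 4.2 Proof of Theorem 3.1

*Proof.* By Lemma 2.2, there is a nonzero $h\in\ker A$ with $F_T(h)\ge0$. Put $c_l=w_l$ for $l\in T$ and $c_l=-w_l$ otherwise, and relabel the coordinates so that $c_1\ge\dots\ge c_n$. Let $c$ equal $c_l$ on $(l-1,l]$ and $c_n$ beyond $n$. The rearrangement inequality gives $\int c\,\varphi(h^*)\ge0$.

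Let $g$ be given by Lemma 4.1. By Lemma 4.2, $\int c\,\varphi(g)\ge0$. Define
$$z_l=\Big(\int_{l-1}^lg^2\Big)^{1/2},\qquad l\in[n].\tag{4.5}$$
Since $\nu\le n$, Lemma 2.3 and (4.1) give $L_s(P_z)=R_g(s)/\|g\|_2^2\ge L_s(A)$ for $s\le S$.

Let $i=\lceil\nu\rceil$. Then $g=z_l$ on $(l-1,l]$ for $l<i$, and $z_l=0$ for $l>i$. The sum $\sum_{l<i}c_l\varphi(z_l)$ is nonnegative. Indeed, if $c_i\le0$ it is at least $\int c\,\varphi(g)$, and if $c_i>0$ all its terms are nonnegative. Hence
$$F_{T\cup\{i\}}(z)=\sum_{l<i}c_l\varphi(z_l)+w_i\varphi(z_i)\ge0.$$
Since $z\in\ker P_z$, Lemma 2.2 completes the proof. ∎

### 4.3 Proofs of Theorems 3.2 and 3.5

*Proof of Theorem 3.5.* The pair $\kappa,\gamma$ exists by Lemma 4.3 and the scale invariance noted before (3.2). Let $h=\hat x-x\ne0$. Then $\|Ah\|_2\le2\varepsilon$. By rearrangement and Lemma 2.2(I),
$$\Phi(h^*)\ge F_T(h)\ge-2D.$$
Take $g$ from Lemma 4.1. Then $\|h\|_2\le\|g\|_2$, and $\Phi(g)\ge-2D$ by Lemma 4.2.

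If $\|g\|_2\le2\varepsilon/\kappa$, we are done. Otherwise put $f=g/\|g\|_2$. By (4.1),
$$R_f(s)\ge(\sqrt{L_s}-\kappa)_+^2$$
for $s\in[S]$, and this also holds for $s=0$. Both $R_f$ and $L_\tau$ are linear between consecutive integers in $[0,S]$. The function $u\mapsto(\sqrt u-\kappa)_+^2$ is convex and nondecreasing. The inequality therefore extends to real orders, and $f\in\mathcal G(\lambda_\kappa)$. Consequently,
$$-2D\le\Phi(g)\le-\gamma k^\beta\|g\|_2^p,$$
which gives (3.7). ∎

*Proof of Theorem 3.2.* Part (I) is the case $\varepsilon=D=0$ of Theorem 3.5.

For (II), Lemma 4.3 supplies $g\in\mathcal G(\lambda)$ of bounded support with $\Phi(g)\ge0$. Choose $n>\max\{S,k_3\}$ so that $g$ vanishes beyond $n$, and define $z$ by (4.5). By Lemma 2.3, $L_s(P_z)=R_g(s)$ at integer orders. Since $R_g$ is convex, $L_\tau(P_z)\ge R_g(\tau)\ge\lambda(\tau)$ on $[0,S]$. Thus $P_z\in\mathcal A(\lambda)$.

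Let
$$T=[k],\qquad i=k+1,\qquad\tilde T=\{k_1+1,\dots,k\}\cup\{k+2,\dots,k_3+1\}.$$
For $l\ge k+2$ we have $z_l\le g$ on $(l-2,l-1]$. For $l\le k$, Jensen's inequality gives $z_l^p\ge\int_{l-1}^lg^p$. Hence
$$\sum_{l\ge k+2}w_lz_l^p\le\omega\int_k^{k_3}g^p+\int_{k_3}^\infty g^p\le\int_0^{k_1}g^p+\omega\int_{k_1}^kg^p\le\sum_{l\le k}w_lz_l^p .$$
So $F_{T\cup\{i\}}(z)\ge0$, and $P_z$ does not recover $T\cup\{i\}$. ∎

### 4.4 Proof of Theorem 3.3

*Proof.* The subtracted part of $\Phi(g)$ equals
$$\omega\int_k^\infty g^p+(1-\omega)\int_{k_3}^\infty g^p.\tag{4.6}$$
By Lemma 2.4(I), it does not increase when $R_g$ decreases on $[k,\infty)$.

(I) Let $g$ be a maximizer, and let $\tau_1,\dots,\tau_r$ be the constrained orders. On $[k,\infty)$, put
$$\tilde R(\tau)=\max\Big\{0,\ \max_l\big[R_g(\tau_l)-g(\tau_l)^2(\tau-\tau_l)\big]\Big\}.$$
The expressions in square brackets are supporting lines of $R_g$. Hence $\tilde R\le R_g$, with equality at every $\tau_l$. On $(k,\infty)$, the function $\tilde g=|\tilde R'|^{1/2}$ is nonincreasing, is at most $g(k)$, and has at most $r$ nonzero values.

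On $(0,k_1]$ and $(k_1,k]$, let $\tilde g$ equal the quadratic means of $g$, multiplied by the common factor that makes $\|\tilde g\|_2=1$. This factor is at least one. Then $\tilde g\in\mathcal G(\lambda)$, and Jensen's inequality and (4.6) give $\Phi(\tilde g)\ge\Phi(g)$.

(II) The function $f=|\lambda'|^{1/2}$ is nonincreasing, and $R_f=\lambda$. For $g\in\mathcal G(\lambda)$, the quantity (4.6) is therefore at least its value at $f$.

Let $\eta_1=\int_0^{k_1}g^2$. Then $\eta_1\le1-\lambda(k_1)$ and $\int_0^kg^2\le1-\lambda(k)$. By Hölder's inequality, the first two terms of $\Phi(g)$ sum to at most
$$H(\eta_1)=k_1^\beta\eta_1^{p/2}+\omega k_2^\beta\big(1-\lambda(k)-\eta_1\big)^{p/2}.$$
If $k_1>0$, the concave function $H$ has its maximum at $k_1(1-\lambda(k))/W$, so $H(\eta_1)\le H(\eta)$. If $k_1=0$, then $\eta_1=\eta=0$. This proves the upper bound in (3.3).

Conversely, $W\le k$ and the convexity of $\lambda$ give
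$$\frac{k_1}{k}\big(1-\lambda(k)\big)\le\eta\le1-\lambda(k_1).$$
Thus the point $(k_1,1-\eta)$ lies between the graph of $\lambda$ and its chord over $[0,k]$. Let $R$ interpolate linearly between $(0,1)$, $(k_1,1-\eta)$ and $(k,\lambda(k))$, and let $R=\lambda$ beyond $k$. Then $R$ is convex and $R\ge\lambda$. The function $|R'|^{1/2}$ belongs to $\mathcal G(\lambda)$ and attains (3.3). ∎

### 4.5 Proof of Theorem 3.4

*Proof.* Let $U=1+\delta_{S+1}$. Put $\lambda(s)=(1-\delta_s)_+/U$ for $s\in[S]$, and $\lambda=0$ elsewhere. Then $A/\sqrt U\in\mathcal A(\lambda)$.

For $g\in\mathcal G(\lambda)$, Hölder's inequality bounds the first two terms of $\Phi(g)$ by $W^\beta(1-\lambda(k))^{p/2}$. Also, $U(1-\lambda(k))\le\delta_k+\delta_{S+1}$. Applying Lemma 2.4(II) to both integrals in (4.6), we obtain
$$U^{p/2}\,\Gamma(\lambda)\le W^\beta(\delta_k+\delta_{S+1})^{p/2}-\frac{\omega\Sigma(k)+(1-\omega)\Sigma(k_3)}{C_p}<0 .$$
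Theorem 3.2(I) now gives recovery.

To prove optimality, let $S>k_3$, $n=k+S$ and $a=(W/S)^{1/p}$. Put $z_l=w_l^{1/(2-p)}$ on $T$ and $z_l=a$ on $T^c$. Then
$$\sum_{l\in T}w_lz_l^p=W=Sa^p\ge\sum_{l\notin T}w_lz_l^p,$$
so no multiple of $P_z$ recovers $T$. Define
$$E=\|z\|_2^2=W+Sa^2,\qquad\rho=\frac{Sa^2}{E},\qquad U=\frac{2}{1+\rho},\qquad A=\sqrt U\,P_z.$$
For $k\le s\le S$, Lemma 2.3 gives $(S-s)a^2/E\le L_s(P_z)\le\rho$. Since $U-1=1-U\rho$, it follows that
$$1-\delta_s=UL_s(P_z)\ge\frac{U(S-s)a^2}{E}.$$
We also have $\delta_k+\delta_{S+1}\le2$.

As $S\to\infty$, we have $Sa^2\to0$, $E\to W$ and $U\to2$. For $b\in\{k,k_3\}$, therefore,
$$\Sigma(b)\ge\Big(\frac UE\Big)^{p/2}\frac WS\sum_{s=b+1}^S\Big(\frac{S-s}{s-b}\Big)^{p/2}\longrightarrow2^{p/2}W^\beta C_p .$$
With any constant smaller than $C_p$, these failing matrices would satisfy (3.6) for large $S$. ∎

## 5 Conclusion

Under an upper isometry bound of order $S+1$, corank-one projections are extremal for all lower bounds of orders at most $S$ simultaneously, at the cost of one support index. For weighted $\ell_p$-minimization with $k\le S$, this yields a dimension-free criterion that is exact up to that index. The same criterion gives stable recovery.

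Necessity here refers to the class of all matrices satisfying the given bounds, so a particular matrix may succeed when the criterion fails. We have not determined the exact region when stronger upper bounds are also imposed at smaller orders. This accounts for the gap between the two profiles in Corollary 3.1.

## References

[1] J. D. Blanchard, C. Cartis, and J. Tanner, *Compressed sensing: How sharp is the restricted isometry property?*, SIAM Rev., 53:105–125, 2011.

[2] T. T. Cai and A. Zhang, *Sparse representation of a polytope and recovery of sparse signals and low-rank matrices*, IEEE Trans. Inf. Theory, 60:122–132, 2014.

[3] E. J. Candès, J. Romberg, and T. Tao, *Stable signal recovery from incomplete and inaccurate measurements*, Comm. Pure Appl. Math., 59:1207–1223, 2006.

[4] E. J. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inf. Theory, 51:4203–4215, 2005.

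[5] R. Chartrand, *Exact reconstruction of sparse signals via nonconvex minimization*, IEEE Signal Process. Lett., 14:707–710, 2007.

[6] B. Chen and A. Wan, *General RIP bounds of δ_{tk} for sparse signal recovery by ℓ_p minimization*, Neurocomputing, 363:306–312, 2019.

[7] W. Chen, Y. Li, and G. Wu, *Recovery of signals under the high order RIP condition via prior support information*, Signal Process., 153:83–94, 2018.

[8] M. E. Davies and R. Gribonval, *Restricted isometry constants where ℓ^p sparse recovery can fail for 0 < p ≤ 1*, IEEE Trans. Inf. Theory, 55:2203–2214, 2009.

[9] S. Foucart, *Concave Mirsky inequality and low-rank recovery*, SIAM J. Matrix Anal. Appl., 39:99–103, 2018.

[10] S. Foucart and M.-J. Lai, *Sparsest solutions of underdetermined linear systems via ℓ_q-minimization for 0 < q ≤ 1*, Appl. Comput. Harmon. Anal., 26:395–407, 2009.

[11] M. P. Friedlander, H. Mansour, R. Saab, and Ö. Yılmaz, *Recovering compressively sampled signals using partial support information*, IEEE Trans. Inf. Theory, 58:1122–1134, 2012.

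[12] H. Ge, W. Chen, and M. K. Ng, *New RIP bounds for recovery of sparse signals with partial support information via weighted ℓ_p-minimization*, IEEE Trans. Inf. Theory, 66:3914–3928, 2020.

[13] H. Ge, W. Chen, and M. K. Ng, *Uniform RIP bounds for recovery of signals with partial support information by weighted ℓ_p-minimization*, CSIAM Trans. Appl. Math., 5:18–57, 2024.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[15] T. Jahn and T. Ullrich, *On the optimal constants in the two-sided Stechkin inequalities*, J. Approx. Theory, 269:105607, 2021.

[16] Y. Traonmilin, R. Gribonval, and S. Vaiter, *A theory of optimal convex regularization for low-dimensional recovery*, arXiv:2112.03540, 2021.

[17] A. Wan, *Uniform RIP conditions for recovery of sparse signals by ℓ_p (0 < p ≤ 1) minimization*, IEEE Trans. Signal Process., 68:5379–5394, 2020.

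[18] G. Xu and Z. Xu, *On the ℓ_1-norm invariant convex k-sparse decomposition of signals*, J. Oper. Res. Soc. China, 1:537–541, 2013.

[19] M.-C. Yue and A. M.-C. So, *A perturbation inequality for concave functions of singular values and its applications in low-rank matrix recovery*, Appl. Comput. Harmon. Anal., 40:396–416, 2016.

[20] R. Zhang and S. Li, *A proof of conjecture on restricted isometry property constants δ_{tk} (0 < t < 4/3)*, IEEE Trans. Inf. Theory, 64:1699–1705, 2018.

[21] R. Zhang and S. Li, *Optimal RIP bounds for sparse signals recovery via ℓ_p minimization*, Appl. Comput. Harmon. Anal., 47:566–584, 2019.

[22] R. Y. Zhang, *Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO*, arXiv:2608.29018, 2026.
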